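# Exceptional continua for generalized variational inequalities in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** In $R^n$, a variational inequality whose mapping is upper semicontinuous with nonempty compact convex values has a solution or an exceptional family of elements. We ask for which mappings $F$ on a Banach space this alternative holds for $F+S$ whenever $S$ is of class $(S)_+$, a class that we define without reflexivity. The obstruction is an *exceptional continuum*: a bounded, closed, connected, locally compact, noncompact set along which $F$ points inward. Its absence is sufficient in every Banach space, for upper semicontinuous $F$ with nonempty weak\* compact convex values. It is also necessary if $F$ is single-valued, continuous and bounded on bounded sets, and the feasible set is separable or the space is reflexive. For $F(x)=x-x^3$ on the ball of radius $\rho$ in $\ell^2$, all the perturbed problems are solvable exactly when $\rho\le\sqrt2$. Already for $\rho>1$, the classical condition of Hess fails and the perturbed mappings admit no integer-valued degree.

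**Keywords** Generalized variational inequality · Exceptional family of elements · Mapping of class $(S)_+$ · Coercivity condition · Topological degree

## 1 Introduction

Let $X$ be a real Banach space with dual $X^*$, let $K\subseteq X$ be nonempty, closed and convex, and let $F:K\to2^{X^*}$. A solution of the generalized variational inequality VI$(K,F)$ is a point $x\in K$ such that, for some $x^*\in F(x)$,

$$\langle x^*,y-x\rangle\ge0\quad\text{for all }y\in K. \tag{1.1}$$

For a cone $K$ this is a complementarity problem, and for $K=X$ it is the inclusion $0\in F(x)$.

Exceptional families originate in complementarity theory [12,22]; see [10] for variational inequalities. Using the degree of [16], Liu and He [20] treated upper semicontinuous mappings on $R^n$ with nonempty compact convex values. They proved that an unsolvable problem has an exceptional family, and deduced solvability under a weak coercivity condition.

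Both statements fail in infinite dimensions, by Kakutani's example [15]. They have been recovered in Hilbert spaces under compactness assumptions [14,19] and for $k$-set fields [13], and in Banach spaces for generalized monotone mappings [2,3]. Compact fields belong to Browder's class $(S)_+$, which has a degree in reflexive spaces [7]. For bounded mappings, this class is preserved by adding any $F$ that satisfies the condition of Hess [11]:

$$x_n\rightharpoonup x,\quad x_n^*\in F(x_n)\quad\Longrightarrow\quad\liminf_n\,\langle x_n^*,x_n-x\rangle\ge0. \tag{H}$$

Compact mappings, monotone mappings and the pseudomonotone mappings of Brézis [5] satisfy (H). These are all sufficient conditions. To our knowledge, the mappings $F$ for which the alternative holds under all perturbations of class $(S)_+$ have not been characterized.

Condition (H) forbids certain *sequences*. We show that it is enough to forbid *connected sets* in which every noncompact sequence has a subsequence of that kind. We call them exceptional continua. If $F$ has none, both theorems of [20] hold for every $F+S$, in every Banach space and for upper semicontinuous mappings with nonempty weak\* compact convex values (Theorems 3.1 and 3.2).

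Conversely, let $F$ be single-valued, continuous and bounded on bounded sets, with $K$ separable or $X$ reflexive. Then any exceptional continuum produces a coercive problem VI$(K,F+S)$ with neither a solution nor an exceptional family (Theorem 3.3).

The gap between sequences and continua appears in a basic lattice problem. For $x-x^3$ on a ball of $\ell^2$, condition (H) holds up to radius $1$, while the exact threshold is $\sqrt2$ (Corollary 3.2). Between these radii the existence theorem holds although the mappings concerned have no integer-valued degree (Proposition 3.2). For scalar operators $-\operatorname{div}a(\nabla u)$ with standard growth, in contrast, monotonicity of $a$ is necessary (Corollary 3.3).

The proofs use Browder's continuation theorem [6,21] and Klee's device of pushing a fixed point along a closed ray [18]. The view that paths, rather than sequences, carry the relevant loss of compactness has a variational precedent in Bahri's critical points at infinity [1].

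## 2 Preliminary results

Topological terms refer to the norm unless stated otherwise. We write $B(a,r)$ for an open ball, $N_K$ for the normal cone and $J=\partial(\frac12\|\cdot\|^2)$ for the duality mapping. A mapping is *bounded* if it is bounded on bounded sets. A sequence is *discrete* if it has no convergent subsequence.

We call $G:K\to2^{X^*}$ *admissible* if its values are nonempty, convex and weak\* compact, and

$$\sigma_G(x,v)=\max_{x^*\in G(x)}\langle x^*,v\rangle$$

is upper semicontinuous in $x$ for each $v\in X$. Every norm-to-weak\* upper semicontinuous mapping with such values is admissible. Admissibility is preserved by sums and by multiplication with nonnegative continuous functions.

**Lemma 2.1** *Let $G$ be admissible on $K$.*

*(a) If $x_n\to x$ in $K$ and $x_n^*\in G(x_n)$, then $(x_n^*)$ is bounded and its weak\* cluster points lie in $G(x)$. In particular, $\sigma_G$ is jointly upper semicontinuous.*

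*(b) A point $x\in K$ solves VI$(K,G)$ if and only if $\sigma_G(x,y-x)\ge0$ for all $y\in K$.*

*Proof* We have $\limsup_n\langle x_n^*,v\rangle\le\sigma_G(x,v)$ for every $v$. The uniform boundedness principle and the separation theorem give (a). The minimax theorem gives (b). □

**Lemma 2.2** (Continuation [6,21]) *Let $Y\subset R^m$ be nonempty, compact and convex, and let $\Phi:[0,N]\times Y\to2^Y$ be upper semicontinuous with nonempty compact convex values. Then $\{(t,y):y\in\Phi(t,y)\}$ contains a connected set meeting both $\{0\}\times Y$ and $\{N\}\times Y$.*

**Lemma 2.3** (Separable reduction) *If $G$ is admissible and VI$(K,G)$ has no solution, then VI$(C,G)$ has no solution for some nonempty separable closed convex set $C\subseteq K$.*

*Proof* Let $a\in K$ and let $r>0$ be rational. If some $y\in K$ satisfies $\sigma_G(z,y-z)<0$ for all $z\in K\cap B(a,r)$, fix one such point $y(a,r)$. Take a nonempty countable set $A\subseteq K$ that is closed under rational convex combinations and under all the partial maps $y(\cdot,r)$. Put $C=\overline A$.

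Let $x\in C$. By Lemma 2.1, there are $y\in K$ and a rational $r>0$ with $\sigma_G(z,y-z)<0$ on $K\cap B(x,2r)$. For $a\in A\cap B(x,r)$, the point $y(a,r)$ is therefore defined and lies in $C$. It shows that $x$ does not solve VI$(C,G)$. □

The next definition is that of [20], with $J$ in place of the identity; compare [3].

**Definition 2.1** Let $\widehat x\in X$. A family $\{x_r\}_{r>r_0}\subset K$ is an *exceptional family* for VI$(K,G)$ with respect to $\widehat x$ if $\|x_r\|\to\infty$ as $r\to\infty$ and, for each $r$, there is $\alpha_r>0$ with

$$0\in G(x_r)+\alpha_rJ(x_r-\widehat x)+N_K(x_r).$$

Along an exceptional family, $G$ points toward $\widehat x$. We need a version of this property for bounded sequences.

**Definition 2.2** A sequence $(x_n,x_n^*)$ in $X\times X^*$ is *inward* if

$$\inf_{i<j}\,\langle x_j^*,x_i-x_j\rangle>0.$$

It is *outward* if $(x_n,-x_n^*)$ is inward.

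As in Grothendieck's compactness criterion [9], iterated limits can replace weak limits. If $(x_n)$ and $(x_n^*)$ are bounded, a diagonal argument gives a subsequence along which

$$\Lambda(x_n^*):=\lim_{i\to\infty}\lim_{j\to\infty}\langle x_j^*,x_i-x_j\rangle$$

exists. Whenever we write $\Lambda$, we have passed to such a subsequence. The value is unchanged on further subsequences and is linear in $(x_n^*)$. It is also unchanged when norm-null sequences are added to $(x_n)$ or $(x_n^*)$.

**Lemma 2.4** *Let $(x_n)$ and $(x_n^*)$ be bounded, and suppose that $\Lambda(x_n^*)$ exists.*

*(a) There is an inward subsequence if and only if $\Lambda(x_n^*)>0$.*

*(b) If $(x_n^*)$ converges in norm, then $\Lambda(x_n^*)=0$.*

*(c) If $x_n\rightharpoonup x$, then $\Lambda(x_n^*)=\lim_n\langle x_n^*,x-x_n\rangle$.*

*Proof* (a) Suppose that $\Lambda>0$. The inner limit exceeds $\Lambda/2$ for all large $i$. We can therefore select indices one at a time so that $\langle x_j^*,x_i-x_j\rangle>\Lambda/2$ for all selected $i<j$. The converse is immediate.

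(b) If $x_n^*\to x^*$, then $\Lambda=\lim_i\langle x^*,x_i\rangle-\lim_j\langle x^*,x_j\rangle=0$.

(c) Take any subsequence with $\langle x_n^*,x-x_n\rangle\to\ell$, and a weak\* cluster point $x^*$ of the corresponding $x_n^*$. Then $\Lambda=\lim_i\langle x^*,x_i-x\rangle+\ell=\ell$. □

**Definition 2.3** An admissible mapping $S$ on $K$ is of *class $(S)_+$* if $(x_n,s_n)$ has an outward subsequence whenever $(x_n)\subset K$ is bounded and discrete and $s_n\in S(x_n)$.

*Remark 2.1* Let $X$ be reflexive. By Lemma 2.4, a bounded admissible $S$ satisfies Definition 2.3 exactly when it satisfies Browder's condition:

$$x_n\rightharpoonup x,\quad s_n\in S(x_n),\quad\limsup_n\,\langle s_n,x_n-x\rangle\le0\quad\Longrightarrow\quad x_n\to x. \tag{2.1}$$

Likewise, a bounded $F$ satisfies (H) exactly when its graph contains no bounded inward sequence. In $R^n$, every admissible mapping is of class $(S)_+$.

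**Proposition 2.1** *If $K$ is separable or $X$ is reflexive, there is a mapping $S_0$ of class $(S)_+$ on $K$ with values in the closed unit ball of $X^*$. In the reflexive case, $S_0$ can be taken single-valued and continuous.*

*Proof* It suffices to find $S_1$ of class $(S)_+$ whose values at $x$ have norm at most $c\|x\|$, and to divide it by $c(1+\|x\|)$.

A reflexive space can be renormed so that it and its dual are locally uniformly convex. The new duality mapping is single-valued and continuous, and satisfies (2.1); see [7,24]. Take it as $S_1$.

Now let $K$ be separable. We use distances to finite-dimensional subspaces, as in Kadec's renorming, with weights suggested by Gossez's triangular operator [8]. Choose finite-dimensional subspaces $\{0\}=E_0\subseteq E_1\subseteq\cdots$ with $K\subseteq\overline{\bigcup_kE_k}$. Put $d_k=\operatorname{dist}(\cdot,E_k)$ and $w_k=d_k-d_{k+1}\ge0$. On $K$ we have $\sum_{k\ge N}w_k=d_N$.

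Let $d_k'(x;v)$ denote the directional derivative of the convex function $d_k$. The function

$$v\mapsto\sum_{k\ge0}w_k(x)d_k'(x;v)=\inf_N\Big[\sum_{k<N}w_k(x)d_k'(x;v)+d_N(x)\|v\|\Big]$$

is sublinear and at most $\|x\|\|v\|$. It is thus the support function of a nonempty weak\* compact convex set $S_1(x)$. The right-hand side is upper semicontinuous in $x$, so $S_1$ is admissible.

Let $(x_n)\subset K$ be bounded and discrete, and let $s_n\in S_1(x_n)$. We may assume that $d_k(x_n)\to D_k$ for every $k$. The limit $D=\lim_kD_k$ is positive, since otherwise $(x_n)$ would be totally bounded. Convexity of $d_k$ and the inequality $w_kd_k\ge\frac12(d_k^2-d_{k+1}^2)$ give

$$\langle s_j,x_i-x_j\rangle\le\sum_{k<N}w_k(x_j)\big(d_k(x_i)-d_k(x_j)\big)+d_N(x_j)d_N(x_i)-\tfrac12d_N(x_j)^2 .$$

Letting $j\to\infty$ and then $N\to\infty$, we obtain

$$\limsup_j\,\langle s_j,x_i-x_j\rangle\le\sum_{k\ge0}(D_k-D_{k+1})\big(d_k(x_i)-D_k\big)-\tfrac12D^2 .$$

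The series tends to $0$ as $i\to\infty$, by dominated convergence. Hence $\Lambda(s_n)<0$, and Lemma 2.4(a) gives an outward subsequence. □

We can now define the obstruction.

**Definition 2.4** A set $\Gamma\subseteq K$ is an *exceptional continuum* for $F$ if:

(i) $\Gamma$ is bounded, closed, connected and locally compact, but not compact;

(ii) every discrete sequence in $\Gamma$ has a subsequence $(x_n)$ such that $(x_n,x_n^*)$ is inward for some $x_n^*\in F(x_n)$.

*Remark 2.2* Let $F$ be single-valued and bounded. Suppose that a continuous curve $\gamma:[0,\infty)\to K$ satisfies

$$\gamma(t)\rightharpoonup x\ \text{ as }t\to\infty,\qquad\limsup_{t\to\infty}\,\langle F(\gamma(t)),\gamma(t)-x\rangle<0. \tag{2.2}$$

Then its image is an exceptional continuum. Indeed, $\gamma$ is bounded, and no sequence $\gamma(t_n)$ with $t_n\to\infty$ converges in norm. Thus $\gamma$ is a proper map, which gives (i). Lemma 2.4 gives (ii).

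## 3 Main results

**Theorem 3.1** *Let $F$ be admissible and have no exceptional continuum, and let $S$ be of class $(S)_+$ on $K$. If VI$(K,F+S)$ has no solution, then it has an exceptional family with respect to every $\widehat x\in X$. In particular, VI$(K,F+S)$ is solvable when $K$ is bounded.*

*Proof* Put $G=F+S$ and assume that VI$(K,G)$ has no solution.

(a) Suppose first that $K$ is bounded. We derive a contradiction by constructing an exceptional continuum. Take $C$ from Lemma 2.3 and a dense sequence $p_0,p_1,\dots$ in $C$. Define

$$P_n=\operatorname{conv}\{p_0,\dots,p_n\},\qquad P_{n+\tau}=(1-\tau)P_n+\tau P_{n+1}\quad(0\le\tau\le1).$$

The compact convex sets $P_t$ increase with $t$ and vary continuously in the Hausdorff metric. Let $Z_t$ be the solution set of VI$(P_t,G)$, and put $Z=\bigcup_{t\ge0}Z_t$. We claim that

$$x_n\in Z_{t_n},\quad x_n\to x\quad\Longrightarrow\quad(t_n)\text{ is bounded and }x\in Z. \tag{3.1}$$

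If $t_n\to\infty$ along a subsequence, Lemma 2.1(a) gives $x^*\in G(x)$ with $\langle x^*,y-x\rangle\ge0$ for all $y\in\bigcup_tP_t$. Then $x$ solves VI$(C,G)$, which is impossible. So we may assume that $t_n\to t<\infty$. Then $x\in P_t$, and each point of $P_t$ is a limit of points of $P_{t_n}$. The same lemma gives $x\in Z_t$.

By (3.1), $Z$ is closed, and each of its points has a neighborhood in $Z$ contained in some $P_N$. Hence $Z$ is locally compact.

Fix an integer $N\ge1$ and a Euclidean structure on $E=\operatorname{span}P_N$. Let $\Pi_t$ be the projection of $E$ onto $P_t$ for $t\le N$. Let $G_E(x)\subset E$ represent the restrictions to $E$ of the elements of $G(x)$. By Lemma 2.1(a), $G_E$ is upper semicontinuous and maps $P_N$ into a closed ball $Y$. Apply Lemma 2.2 to

$$\Phi(t,x,w)=\{\Pi_t(x-w)\}\times G_E(x),\qquad(x,w)\in P_N\times Y .$$

A fixed point at time $t$ has $x\in Z_t$. Since $P_0=\{p_0\}$, projection onto the variable $x$ gives a connected set $\Gamma_N\subseteq Z$ containing $p_0$ and a point $z_N\in Z_N$.

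The closure $\Gamma$ of $\bigcup_N\Gamma_N$ is a bounded, closed, connected, locally compact subset of $Z$. It is not compact, because $(z_N)$ is discrete by (3.1).

Let $(x_n)\subset\Gamma$ be discrete, say $x_n\in Z_{t_n}$. Then $t_n\to\infty$, and we may assume that $(t_n)$ increases. There are $x_n^*\in F(x_n)$ and $s_n\in S(x_n)$ with $\langle x_n^*+s_n,y-x_n\rangle\ge0$ for all $y\in P_{t_n}$. Therefore

$$\langle x_j^*,x_i-x_j\rangle\ge\langle-s_j,x_i-x_j\rangle\qquad(i<j).$$

On a subsequence along which $(x_n,s_n)$ is outward, $(x_n,x_n^*)$ is inward. Thus $\Gamma$ is an exceptional continuum for $F$, a contradiction.

(b) Let $K$ be arbitrary, and let $r>\operatorname{dist}(\widehat x,K)$. By (a), the problem on $K\cap\overline{B(\widehat x,r)}$ has a solution $x_r$. Since $K$ meets the open ball, the sum rule for normal cones gives

$$0\in G(x_r)+\nu_r+N_K(x_r),$$

where $\nu_r$ is normal to the closed ball at $x_r$. As $x_r$ does not solve VI$(K,G)$, we have $\nu_r\ne0$. Hence $\|x_r-\widehat x\|=r$ and $\nu_r\in\alpha_rJ(x_r-\widehat x)$ for some $\alpha_r>0$. So $\{x_r\}$ is an exceptional family. □

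For a mapping $G$ on $K$, we use the two coercivity conditions considered in [20]:

$(C_1)$ For some nonempty bounded $D\subseteq K$, each $x\in K\setminus D$ admits $y\in D$ with $\sigma_G(x,y-x)\le0$.

$(C_2)$ For some $\widehat x\in X$, each $x\in K$ of sufficiently large norm admits $y\in K$ with $\|y-\widehat x\|<\|x-\widehat x\|$ and $\sigma_G(x,y-x)\le0$.

Condition $(C_1)$ holds when $K$ is bounded, and it implies $(C_2)$ for every $\widehat x$.

**Theorem 3.2** *Condition $(C_2)$ excludes exceptional families with respect to $\widehat x$. Consequently, if $F$ and $S$ are as in Theorem 3.1 and $F+S$ satisfies $(C_2)$, then VI$(K,F+S)$ has a solution.*

*Proof* The argument is that of [20]. Given an exceptional family, take $r$ large and let $y$ correspond to $x_r$ in $(C_2)$. For some $y_r\in G(x_r)$ and $j_r\in J(x_r-\widehat x)$,

$$0\le\langle y_r+\alpha_rj_r,y-x_r\rangle\le\alpha_r\|x_r-\widehat x\|\big(\|y-\widehat x\|-\|x_r-\widehat x\|\big)<0,$$

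which is absurd. □

For the unperturbed mapping we obtain approximate solutions.

**Corollary 3.1** *Let $K$ be bounded, and let $F$ be admissible and have no exceptional continuum. For each $\varepsilon>0$ there are $x\in K$ and $x^*\in F(x)$ with $\langle x^*,y-x\rangle\ge-\varepsilon\|y-x\|$ for all $y\in K$.*

*Proof* Let $B^*$ be the closed unit ball of $X^*$. If the assertion fails, VI$(K,F+\varepsilon B^*)$ is unsolvable. By Lemma 2.3, so is VI$(C,F+\varepsilon B^*)$ for some separable $C$. Take $S_0$ on $C$ from Proposition 2.1. Then VI$(C,F+\varepsilon S_0)$ is unsolvable, contrary to Theorem 3.1. □

One cannot take $\varepsilon=0$, since a constant $F$ need not attain its minimum on the unit ball. We turn to the converse of Theorems 3.1 and 3.2.

**Theorem 3.3** *Let $K$ be separable or $X$ reflexive, and let $F:K\to X^*$ be single-valued, continuous and bounded. The following are equivalent.*

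*(a) $F$ has no exceptional continuum.*

*(b) For every $S$ of class $(S)_+$, VI$(K,F+S)$ has a solution or has an exceptional family with respect to every $\widehat x\in X$.*

*(c) VI$(K,F+S)$ has a solution for every bounded $S$ of class $(S)_+$ such that $F+S$ satisfies $(C_1)$.*

*If $X$ is reflexive, it suffices in (c) to consider single-valued continuous $S$.*

*Proof* Theorems 3.1 and 3.2 give (a) ⇒ (b) ⇒ (c). Let $\Gamma$ be an exceptional continuum. We construct a mapping $S$ that violates (c).

Statements (a) and (c) are unaffected by equivalent renorming. So, in the reflexive case, we assume that $X$ and $X^*$ are locally uniformly convex. Take $S_0$ from Proposition 2.1.

*Step 1: a thin covering of $\Gamma$.* A connected locally compact metric space is $\sigma$-compact. Hence there is a continuous $\omega:\Gamma\to(0,1]$ such that $\{\omega\ge t\}$ is compact for every $t>0$. For each $a\in\Gamma$, choose $0<r(a)\le\omega(a)$ such that $\Gamma\cap\overline{B(a,3r(a))}$ is compact and

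$$\|F(x)-F(a)\|\le\omega(a)\quad\text{for }x\in K\cap B(a,2r(a)).$$

Cover each compact set $\{2^{-m-1}\le\omega\le2^{-m}\}$ by finitely many balls $B(a,r(a))$ centered in that set. There are infinitely many centers in all, since $\Gamma$ is not compact. List them as $a_1,a_2,\dots$, and put

$$r_k=r(a_k),\quad\omega_k=\omega(a_k),\quad B_k=B(a_k,r_k),\quad V_k=B(a_k,2r_k),\quad W=\bigcup_kB_k .$$

Then $r_k\le\omega_k\to0$ and $(a_k)$ is discrete, so $\{V_k\}$ is locally finite in $X$. Moreover,

$$\text{each }V_k\text{ meets only finitely many }V_l. \tag{3.2}$$

Otherwise, infinitely many $a_l$ would lie in the compact set $\Gamma\cap\overline{B(a_k,3r_k)}$.

*Step 2: a mapping without fixed points.* Join distinct indices $k$ and $l$ when $B_k\cap B_l\ne\emptyset$. This graph is infinite and locally finite. It is connected because $\Gamma$ is connected. By König's lemma, it contains an infinite path $k_0,k_1,\dots$ of distinct vertices.

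Let $\gamma:[0,\infty)\to K$ be affine on each $[m,m+1]$, with $\gamma(m)=a_{k_m}$. The segment $L_m=\gamma([m,m+1])$ lies in $B_{k_m}\cup B_{k_{m+1}}$, and so does its $\tau_m$-neighborhood for some $\tau_m>0$. Define on $K$

$$h(x)=\sum_{m\ge0}(m+2)\Big(1-\frac{\operatorname{dist}(x,L_m)}{\tau_m}\Big)_+,\qquad R(x)=\gamma(h(x)).$$

The sum is locally finite, so $R:K\to K$ is continuous. Its range is bounded, and $R(x)=\gamma(0)$ for $x\notin W$. Also, $h(\gamma(t))>t$ for all $t\ge0$. If $R(x)=x$, then $t=h(x)$ would satisfy $h(\gamma(t))=t$. Hence $R$ has no fixed point.

*Step 3: the perturbation.* Put $\psi_0(x)=\operatorname{dist}(x,W)$ and $\psi_k(x)=(2r_k-\|x-a_k\|)_+$ for $k\ge1$. Local finiteness gives $\overline W\subseteq\bigcup_kV_k$. Thus the functions $\theta_k=\psi_k/\sum_{l\ge0}\psi_l$ form a continuous partition of unity. Set

$$c(x)=\sum_{k\ge1}\theta_k(x)F(a_k),\qquad\eta(x)=\theta_0(x)\big(1+\|F(x)\|\big)+\sum_{k\ge1}\theta_k(x)\omega_k .$$

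These functions are continuous, $\eta>0$, and $\|F(x)-c(x)\|\le\eta(x)$. Let $Q(x)$ be the subdifferential of the norm at $x-R(x)\ne0$, and define

$$S(x)=-c(x)+\eta(x)\big(S_0(x)+3Q(x)\big).$$

This mapping is admissible and bounded. In the reflexive case it is single-valued and continuous. For every $x\in K$ and $s\in S(x)$,

$$\langle F(x)+s,R(x)-x\rangle\le(1+1-3)\,\eta(x)\|R(x)-x\|<0 .$$

So VI$(K,F+S)$ has no solution, and $F+S$ satisfies $(C_1)$ with $D=R(K)$.

*Step 4: $S$ is of class $(S)_+$.* Let $(x_n)\subset K$ be bounded and discrete, and let

$$s_n=-c(x_n)+\eta(x_n)(u_n+3q_n),\qquad u_n\in S_0(x_n),\quad q_n\in Q(x_n).$$

Passing to subsequences, we assume that $\Lambda(u_n)<0$, $\eta(x_n)\to\bar\eta$ and $\theta_0(x_n)\to\bar\theta$. Then

$$\Lambda(s_n)=-\Lambda(c(x_n))+\bar\eta\,\big(\Lambda(u_n)+3\Lambda(q_n)\big). \tag{3.3}$$

By Lemma 2.4(a), it suffices to show that this number is negative. Since $\langle q_j,x_i-x_j\rangle\le\|x_i-R(x_j)\|-\|x_j-R(x_j)\|$, we have

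$$\Lambda(q_n)\le0\quad\text{whenever }(R(x_n))\text{ converges}. \tag{3.4}$$

Suppose first that the sequence meets only finitely many $V_k$. Then $\bar\eta>0$, the numbers $h(x_n)$ are bounded, and the vectors $c(x_n)$ lie in a bounded subset of a finite-dimensional space. We may therefore assume that $(R(x_n))$ and $(c(x_n))$ converge. Lemma 2.4(b), (3.3) and (3.4) give $\Lambda(s_n)\le\bar\eta\Lambda(u_n)<0$.

Otherwise, we may assume that $x_n\in V_{l_n}$ with $l_n\to\infty$. The sequence $(a_{l_n})\subset\Gamma$ is discrete, $x_n-a_{l_n}\to0$, and $F(x_n)-F(a_{l_n})\to0$. Since $\Gamma$ is exceptional, a further subsequence satisfies $\Lambda(F(x_n))>0$.

By (3.2), the least $k$ with $x_n\in V_k$ tends to infinity. It follows that

$$\sum_{k\ge1}\theta_k(x_n)\omega_k\to0,\qquad c(x_n)-\big(1-\theta_0(x_n)\big)F(x_n)\to0 .$$

In particular, $\Lambda(c(x_n))=(1-\bar\theta)\Lambda(F(x_n))\ge0$.

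If $\bar\theta=0$, then $\bar\eta=0$, and (3.3) gives $\Lambda(s_n)=-\Lambda(F(x_n))<0$. If $\bar\theta>0$, then $\bar\eta>0$ and $x_n\notin W$ for large $n$. Hence $R(x_n)=\gamma(0)$ for large $n$, and (3.3) and (3.4) give $\Lambda(s_n)\le\bar\eta\Lambda(u_n)<0$. □

*Remark 3.1* An exceptional continuum is separable, so Theorem 3.3 applies on its closed convex hull. Thus, in an arbitrary Banach space, a single-valued continuous bounded $F$ has no exceptional continuum if and only if VI$(C,F+S)$ is solvable for every nonempty bounded closed convex $C\subseteq K$ and every $S$ of class $(S)_+$ on $C$.

*Remark 3.2* Necessity fails for set-valued $F$. Let $K$ be the closed unit ball of $\ell^2$, and let $F(x)=K$ for all $x$. The selection $-x$ satisfies (2.2) on any weakly null curve in the unit sphere, so $F$ has an exceptional continuum. Yet VI$(K,S)$ is solvable for every $S$ of class $(S)_+$, and its solutions solve VI$(K,F+S)$.

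The next criterion allows inward sequences, provided that their terms are separated by barriers.

**Proposition 3.1** *Let $\{U_\alpha\}$ be pairwise disjoint relatively open subsets of $K$. Suppose that $(x_n)$ meets infinitely many $U_\alpha$ whenever it is bounded and $(x_n,x_n^*)$ is inward with $x_n^*\in F(x_n)$. Then $F$ has no exceptional continuum.*

*Proof* Suppose that $\Gamma$ is one. Neither $\Gamma_0=\Gamma\setminus\bigcup_\alpha U_\alpha$ nor any $\Gamma\cap U_\alpha$ contains a discrete sequence. So $\Gamma_0$ is compact and each $\Gamma\cap U_\alpha$ is relatively compact.

Let $N$ be a compact neighborhood of $\Gamma_0$ in $\Gamma$. Its boundary in $\Gamma$ is compact and misses $\Gamma_0$. It is therefore covered by the sets $U_\alpha$ with $\alpha$ in some finite set $A$.

For $\alpha\notin A$, the set $(\Gamma\cap U_\alpha)\setminus N$ is open in $\Gamma$. A limit point of this set lies outside the interior of $N$, hence in some $U_\beta$, and disjointness forces $\beta=\alpha$. As $U_\alpha$ misses the boundary of $N$, the point lies outside $N$. So the set is also closed. It is relatively compact and $\Gamma$ is connected and noncompact, so it is empty. Thus $\Gamma\subseteq N\cup\bigcup_{\alpha\in A}(\Gamma\cap U_\alpha)$ is compact, a contradiction. □

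Let $e_0,e_1,\dots$ be the unit vectors of $\ell^2$. We write $x(k)$ for the coordinates of $x$, $x^3$ for the coordinatewise cube, and $K_\rho=\{x\in\ell^2:\|x\|\le\rho\}$. A concentrated state cannot move continuously from one coordinate to another without spreading out. This is the Peierls–Nabarro barrier of lattice dynamics [17], and it supplies the sets $U_\alpha$.

**Corollary 3.2** *(a) Let $K\subseteq K_\rho$, and let $F$ be admissible and bounded. Suppose that*

$$x^*(k)\,x(k)\ge0\quad\text{whenever }x^*\in F(x)\text{ and }|x(k)|\le\rho/\sqrt2 .$$

*Then VI$(K,F+S)$ is solvable for every $S$ of class $(S)_+$.*

*(b) For $F(x)=x-x^3$, the problem VI$(K_\rho,F+S)$ is solvable for every $S$ of class $(S)_+$ if and only if $\rho\le\sqrt2$. Condition (H) holds on $K_\rho$ if and only if $\rho\le1$.*

*Proof* (a) The sets $U_k=\{x\in K:|x(k)|>\rho/\sqrt2\}$ are relatively open and pairwise disjoint. Suppose that an inward sequence $(x_n,x_n^*)$ in the graph of $F$ meets only finitely many of them. We may assume that $x_n\rightharpoonup x$. Put $M=\sup_n\|x_n^*\|$. For all large $N$,

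$$\langle x_n^*,x_n-x\rangle\ge\sum_{k<N}x_n^*(k)\big(x_n(k)-x(k)\big)-M\Big(\sum_{k\ge N}x(k)^2\Big)^{1/2}. \tag{3.5}$$

Hence $\liminf_n\langle x_n^*,x_n-x\rangle\ge0$, contrary to Lemma 2.4. Now apply Proposition 3.1 and Theorem 3.1.

(b) Part (a) covers $\rho\le\sqrt2$. For $\rho>\sqrt2$, consider the curve

$$\gamma(k+\tau)=\rho\cos(\pi\tau/2)\,e_k+\rho\sin(\pi\tau/2)\,e_{k+1}\qquad(0\le\tau\le1).$$

It tends weakly to $0$, and $\langle F(\gamma(t)),\gamma(t)\rangle\le\rho^2-\rho^4/2<0$. Remark 2.2 and Theorem 3.3 give an unsolvable perturbed problem.

Finally, (3.5) proves (H) for $\rho\le1$, and the sequence $\rho e_n$ violates (H) for $\rho>1$. □

For example, let $K\subseteq K_\rho$ with $\rho<\sqrt2$. Let $A$ be bounded, continuous and monotone, and let $T$ be continuous and compact. Then the variational inequality for $x-x^3+A(x)+T(x)$ on $K$ is solvable. This follows from (a) with $F(x)=\frac12\rho^2x-x^3$.

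The proof in [20] rests on a degree. We show that no degree of the usual kind is available for the mappings of Corollary 3.2(b) once $\rho>1$. The divisibility argument is in the spirit of Specker [23].

**Proposition 3.2** *Let $F(x)=x-x^3$ and $\rho>1$. Consider all pairs $(G,\Omega)$ such that $\Omega\subseteq K_\rho$ is open in $\ell^2$, $0\notin G(\partial\Omega)$, and $G=F+S$ for a continuous bounded $S:\overline\Omega\to\ell^2$ satisfying (2.1). No integer-valued function $d$ on these pairs has all of the following properties.*

*(i) (Normalization) $d(G,\Omega)=1$ if $G(x)=2(x-y)$ with $y\in\Omega$.*

*(ii) (Additivity) $d(G,\Omega)=d(G,\Omega_1)+d(G,\Omega_2)$ if $\Omega_1,\Omega_2\subseteq\Omega$ are disjoint open sets, possibly empty, that together contain all zeros of $G$.*

*(iii) (Homotopy invariance) $d$ is constant along affine homotopies of such pairs with $\Omega$ fixed.*

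*Proof* Suppose that $d$ exists. By (ii), it vanishes when $G$ has no zero. Choose $0<r<1<\alpha<\beta$ with $\beta^2+r^2<\rho^2$, and put $\kappa=(\alpha^3-\alpha)/2$. For an open interval $I\subseteq(\alpha,\beta)$, consider the box

$$\Omega_n(I)=\{se_n+z:\ s\in I,\ z\perp e_n,\ \|z\|<r\}.$$

Boxes with different $n$ are at distance at least $\alpha-r$. Given continuous functions $g_n:[\alpha,\beta]\to[-\kappa,\kappa]$, define on the closed boxes

$$G(se_n+z)=g_n(s)e_n+2z. \tag{3.6}$$

Then $S=G-F$ is given by $S(se_n+z)=(g_n(s)+s^3-s)e_n+z+z^3$, and the coefficient of $e_n$ is at least $\kappa$.

This $S$ satisfies (2.1). Indeed, let $x_j=s_je_{n_j}+z_j\rightharpoonup x$. On a subsequence with $n_j\to\infty$, monotonicity of $z+z^3$ gives $\liminf_j\langle S(x_j),x_j-x\rangle\ge\kappa\alpha>0$. On a subsequence with $n_j$ constant, $(s_j)$ converges, and (2.1) follows from strong monotonicity of $z+z^3$.

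Divide $(\alpha,\beta)$ into $2\cdot4^n$ consecutive open intervals $I_{n,1},I_{n,2},\dots$. Let $g_n$ be affine on each of them, with values $-\kappa,\kappa,-\kappa,\dots$ at the successive endpoints. For a set $A$ of index pairs $(n,i)$, put

$$\mu(A)=d\Big(G,\bigcup_{(n,i)\in A}\Omega_n(I_{n,i})\Big).$$

By (ii), $\mu$ is finitely additive. For odd $i$, the function $g_n$ increases on $I_{n,i}$, so (i) and (iii) give $\mu(\{(n,i)\})=1$.

Suppose that all $(n,i)\in A$ have $i<2\cdot4^n$ and have $i$ of the same parity. Put $A'=\{(n,i+1):(n,i)\in A\}$, and merge each box of $A$ with its successor. At both ends of every merged interval, $g_n$ takes one common value $\kappa'\in\{-\kappa,\kappa\}$. On the union of the merged boxes, $G$ is therefore affinely homotopic, without boundary zeros, to the mapping (3.6) with all $g_n\equiv\kappa'$. That mapping has no zero, so $\mu(A)+\mu(A')=0$. Consequently, shifting $i$ by $2$ within its range preserves $\mu(A)$.

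Let $O$ be the set of all pairs with $i$ odd, and fix $k\ge1$. The part of $O$ with $n\ge k$ splits into $4^k$ sets according to the residue of $i$ modulo $2\cdot4^k$. These sets are successive shifts of one another, so $\mu$ takes the same value on each. Hence

$$\mu(O)\equiv\sum_{n<k}4^n=\frac{4^k-1}{3}\pmod{4^k}.$$

Thus $3\mu(O)+1$ is divisible by every power of $4$, which is impossible for an integer $\mu(O)$. □

For scalar operators in divergence form, the classical hypothesis turns out to be exact. The oscillating functions below are standard; compare [4], where monotonicity is derived from pseudomonotonicity.

**Corollary 3.3** *Let $\Omega\subset R^N$ be nonempty, bounded and open, and let $1<p<\infty$. Let $a:R^N\to R^N$ be continuous, with $|a(\xi)|\le c(1+|\xi|^{p-1})$. On $K=X=W_0^{1,p}(\Omega)$, put $F(u)=-\operatorname{div}a(\nabla u)$. Then the equivalent statements of Theorem 3.3 hold if and only if $a$ is monotone.*

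*Proof* The mapping $F$ is continuous and bounded. If $a$ is monotone, then $F$ satisfies (H), so it has no exceptional continuum by Remark 2.1.

Otherwise, $(a(\xi+\zeta)-a(\xi-\zeta))\cdot\zeta<0$ for some $\xi,\zeta\in R^N$. Choose a ball $B$ with $\overline B\subset\Omega$, and $u\in C_c^1(\Omega)$ with $\nabla u=\xi$ on $B$. Take $\varphi\in C_c^1(B)$, with $0\le\varphi\le1$, equal to $1$ on so large a part of $B$ that

$$\ell:=\tfrac12\int_B\varphi\,\big(a(\xi+\varphi\zeta)-a(\xi-\varphi\zeta)\big)\cdot\zeta\,dx<0 .$$

Let $\chi(s)$ be the distance from $s$ to the even integers. For $t\ge1$, put $u_t(x)=u(x)+t^{-1}\varphi(x)\chi(t\,\zeta\cdot x)$. The curve $t\mapsto u_t$ is continuous in $X$, and

$$\nabla(u_t-u)=\varphi\,\chi'(t\,\zeta\cdot x)\,\zeta+O(1/t)$$

uniformly. The periodic function $\chi'$ takes each of the values $\pm1$ on half of its period. Hence $u_t\rightharpoonup u$ and $\langle F(u_t),u_t-u\rangle\to\ell<0$. By Remark 2.2, $F$ has an exceptional continuum. □
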